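# Limits of Circumnavigation Using Noisy Distance Measurements Under Band-Limited Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a drifting source and an agent that must orbit it, knowing only its own position and, to within $\delta$, its distance from the source. The control law of Shames, Dasgupta, Fidan and Anderson generates the orbit from a periodic skew-symmetric matrix $A(t)$. We ask how closely any deterministic causal law can ultimately follow such an orbit when $\delta$ is small and the drift has a known amplitude bound and bandwidth $\Omega$. The least worst-case error is $\delta^{1-o(1)}$ if and only if no limit of time shifts of the orbit is everywhere orthogonal to a nonzero band-limited signal. Uniform rotation at rate $\omega$ fails this test, and we find its error, up to constant factors, as an explicit power of $\delta$. The exponent exceeds $1/2$ exactly when $\omega>\sqrt2\,\Omega$ in the plane, and when $\omega>3\Omega$ on a small circle in space. The switched spatial orbit of those authors, with short cosine ramps, passes the test and has error $\delta\exp(\Theta(\sqrt{\log(1/\delta)}))$. If the agent may choose its own path, subject to a standoff distance and a large fixed bound on position, speed and force, the least localization error has order $\delta\log^2(1/\delta)$.

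## I. Introduction

An agent that monitors a source through distance measurements has to move in order to learn where the source is. Shames, Dasgupta, Fidan and Anderson [1], building on the estimator of [2], showed that the orbit itself can supply this motion. Their law converges exponentially for a stationary source. It uses uniform rotation in the plane, and rotation about two alternating axes in space. Drift and noise are examined there by simulation.

Moving sources have since been treated in several ways. In [3] the ultimate error is bounded in proportion to the speed of a sufficiently slow source. The laws of [4] and [5] regulate the distance to a manoeuvring target without localizing it. The recent work [6] adds safety guarantees for teams around a stationary target, and [7] studies which target motions range data can distinguish. We know of no earlier work giving matching upper and lower bounds, over all control laws, for circumnavigation under band-limited drift.

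We assume that the drift is bounded and has no frequencies above $\Omega$. This class contains the circular drift simulated in [1]. It is narrower than a class defined by a speed bound alone, but it is infinite-dimensional and the source need not be slow. On this class the error can be made to vanish with the noise level $\delta$, and we determine how fast. With $L=\log(1/\delta)$, the optimal errors of deterministic laws as $\delta\to0$ are as follows.

| Orbit | Optimal worst-case error | Theorem |
|---|---|---|
| Generated by a continuous periodic $A(t)$ | $\delta^{1-o(1)}$ exactly under a strengthened excitation condition | 5.1 |
| Uniform rotation (on a small circle if in space) | order $\delta^{\beta}$, with $\beta\in[1/2,1)$ in closed form | 6.1 |
| Switched orbit of [1], with short cosine ramps | $\delta\exp(\Theta(\sqrt L))$ | 6.2 |
| Freely chosen, with standoff and large fixed bounds on position, speed and force | order $\delta L^2$, for localization | 7.1 |

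Thus the switching that [1] introduces to handle three dimensions permits asymptotically better accuracy than any uniform rotation. The results also bear on the dual control [8] aspect of the problem. For a stationary source, uniform planar circling supplies all the excitation that is needed. Under drift it loses a power of $\delta$, which a small added oscillation recovers up to a logarithmic factor.

The closest analytic work is that of Grabovsky and Hovsepyan [9] on sharp power laws for analytic continuation. Our weight $G$ is the quenching function of Carleman, Goluzin and Krylov [10]. Saddle points of a potential play a similar role in polynomial approximation on several intervals [11]. We also borrow consistent estimates from set-membership theory [12], sinusoidal probing from extremum seeking [13], and a pulse shape from Kaiser's window [14].

Section II states the problem and Section III the algorithm. Section IV develops general upper and lower bounds. Section V gives the excitation condition, and Section VI evaluates constant and switched $A(t)$. Section VII optimizes over all paths, and Section VIII concludes. The longer proofs are in the Appendix.

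## II. Problem Statement

Let $n\in\{2,3\}$. A signal is *$\Omega$-band-limited* if it is bounded and continuous on $\mathbb R$ and its distributional Fourier transform is supported in $[-\Omega,\Omega]$. Equivalently, it is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $\Omega$. Such a signal obeys $\|b(z)\|\le\|b\|_\infty\exp(\Omega|\operatorname{Im}z|)$ [15].

Let $\mathcal B$ be the set of $\Omega$-band-limited $x:\mathbb R\to\mathbb R^n$ with $\|x\|_\infty\le R$. By Montel's theorem it is compact under locally uniform convergence on $\mathbb C$.

**Assumption 2.1.** The source path $x$ lies in $\mathcal B$. The agent starts at the origin, knows its position $y(t)$ and the positive numbers $\Omega,R,\delta$, and measures
$$D(t)=\|y(t)-x(t)\|+\mu(t),\qquad|\mu(t)|\le\delta,\tag{2.1}$$
where $\mu$ is measurable. Such a pair $(x,\mu)$ is called *admissible*.

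A *law* assigns to each admissible pair a continuous path $y$ and an estimate $\hat x$ on $[0,\infty)$, subject only to causality.

**Constraint 2.1.** Let $(x,\mu)$ produce $y$ and $D$. If another admissible pair satisfies $\|y-x'\|+\mu'=D$ on $[0,t]$, then it produces the same $y$ and $\hat x$ on $[0,t]$.

As in [1], the desired motion relative to the source is a solution of
$$\dot y^*=A(t)y^*,\qquad\|y^*\|=d>0,\tag{2.2}$$
where $A$ is continuous, periodic and skew-symmetric.

**Problem 2.1.** Determine, as $\delta\to0$,
$$\mathcal E(\delta)=\inf_{\text{laws}}\ \sup_{(x,\mu)}\ \limsup_{t\to\infty}\|y(t)-x(t)-y^*(t)\|.\tag{2.3}$$

The control law of [1] drives $y-\hat x$ to a solution of (2.2), whatever estimator supplies $\hat x$. Hence $\mathcal E$ also bounds from below the localization error of every estimator that could be used in that law.

Throughout, $\delta$ is sufficiently small and $L=\log(1/\delta)$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when this holds both ways. Constants may depend on the fixed data of the problem, but not on $\delta$, time or the admissible pair. We put $\operatorname{sinc}z=(\sin z)/z$.

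## III. Proposed Algorithm

One algorithm gives all our upper bounds. Its input is a uniformly continuous *reference* $v:\mathbb R\to\mathbb R^n$ with $\|v\|\le2d$, which may depend on $\delta$. Fix an integer $k\ge1$, the number of derivatives to be controlled. Fix also a smooth nondecreasing $\kappa$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Call $x'\in\mathcal B$ *consistent at $t$* if $\big|\|y-x'\|-D\big|\le\delta$ on $[0,t]$. The true path is always consistent. At each grid time $t_i=i/L$, select a consistent $x_i$ by any fixed rule that uses only the records so far. With $x_{-1}=0$, the estimator is
$$\hat x(t)=x_{i-1}(t)+\kappa(L(t-t_i))\big(x_i(t)-x_{i-1}(t)\big),\qquad t_i\le t\le t_{i+1}.\tag{3.1}$$

Define the probing signal
$$p(t)=[\sin\nu t,\ \dots,\ \sin n\nu t]^\top,\qquad\nu=KL,\tag{3.2}$$
where $K$ is the constant of Lemma 4.2. For grid times $T_0<T_1$, the control law is
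$$y=(1-\sigma)a_0p+\sigma(\hat x+v),\qquad\sigma(t)=\kappa\Big(\frac{t-T_0}{T_1-T_0}\Big).\tag{3.3}$$

A *fast start* has $a_0=1$ and $T_1-T_0=1/L$. A *gentle start* has $a_0=L^{-k}$ and $T_1-T_0=\lceil L\rceil/L$. Induction over the grid shows that the law is well defined and obeys Constraint 2.1. Also $\|y\|\lesssim1$, since $\|\hat x\|\le R$.

## IV. Analysis

We first bound how quickly a band-limited signal can grow after being small. We use the two-constants theorem [16]. It says that if a bounded analytic function has norm at most $m$ on a boundary set of harmonic measure $a$ at $z$, and at most $M$ on the rest of the boundary, then its norm at $z$ is at most $m^aM^{1-a}$.

**Lemma 4.1.** *Let $b$ be $\Omega_1$-band-limited with $\|b\|_\infty\le R_1$. Suppose $\|b\|\le m$ on $(-\infty,0]$, where $m\ge\delta$. Then*
$$\|b(z)\|\le m\exp\big(C\sqrt{L|z|}\big)\qquad(|z|\le L),\tag{4.1}$$
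*and $\|b^{(j)}(t)\|\lesssim L^jm$ for $t\le3/L$ and $j\le k$. The constants depend only on $\Omega_1,R_1,k$.*

*Proof.* Slit the disc $|z|<L$ along the negative axis. The circle has harmonic measure at most $\frac4\pi\sqrt{|z|/L}$ at $z$, and $\log(\|b\|/m)\le CL$ on it. This gives (4.1). The derivative bounds follow from Cauchy's estimate on discs of radius $1/L$, after moving the origin to $t$ if $t<0$. ∎

**Lemma 4.2.** *Given $\Omega_1,R_1$, there is a $K$ with the following property. Let the vector $e$ and the scalar $b$ be $\Omega_1$-band-limited and bounded by $R_1$. Let $0<a\le1$, and let $\tilde p$ be a time shift of $p$. If $|b+a\tilde p^\top e|\le\delta$ on $(-\infty,0]$, then $\|e\|\le7\delta/a$ there.*

*Proof.* Put $m=\sup_{t\le0}\|e(t)\|$. We may assume $am\ge\delta$. On $(-\infty,0]$ we then have $|b|\le3am$, so Lemma 4.1 gives $|\dot b|\lesssim Lam$ and $\|\dot e\|\lesssim Lm$.

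For $t\le0$, average $2\tilde p\,(b+a\tilde p^\top e)$ over $[t-2\pi/\nu,t]$. The averages of $\tilde p$ and $2\tilde p\tilde p^\top$ are $0$ and $I$. Therefore
$$a\|e(t)\|\le2\sqrt n\,\delta+Cam/K.$$
Take $K\ge2C$ and the supremum over $t$. ∎

We fix $K$ using $R_1=2R+2R^2+dR$ and $\Omega_1=2\Omega+\omega$. Here $\omega$ is the rotation rate when $A$ is constant, and is zero otherwise.

The *hull* $\mathcal H(v)$ is the set of locally uniform limits of time shifts of $v$. It is compact and shift-invariant. Define
$$m(v)=\sup\big\{\|e(0)\|:\ e\in\mathcal B,\ \tilde v\in\mathcal H(v),\ |\tilde v^\top e|\le\delta\text{ on }(-\infty,0]\big\}.\tag{4.2}$$
Constant signals show that $m(v)\gtrsim\delta$. The next lemma replaces the infinite past by a finite window.

**Lemma 4.3.** *There is a finite $T_w$, depending on $\delta$, $v$ and $a_0$, such that the following hold for every $T$.*

*(i) If $e\in\mathcal B$ and $|v^\top e|\le\delta$ on $[T-T_w,T]$, then $\|e^{(j)}\|\lesssim L^jm(v)$ on $[T,T+2/L]$ for $j\le k$.*

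*(ii) If $e,b$ are as in Lemma 4.2 and $|b+a_0p^\top e|\le\delta$ on $[T-T_w,T]$, then $\|e(T+z)\|\lesssim(\delta/a_0)\exp(C\sqrt{L|z|})$ for $|z|\le2$.*

*Proof.* With an infinite window, and any member of the relevant hull, these bounds follow from (4.2) and Lemmas 4.1 and 4.2. Double their leading constants. If the doubled bounds failed for arbitrarily long windows, we could shift $T$ to $0$ and pass to locally uniform limits. The limit would violate the bounds for an infinite window. ∎

The resulting upper bound is proved in Appendix A.

**Theorem 4.1.** *There is a $c_0>0$, independent of $v$, such that the following holds if $m(v)\le c_0\sqrt\delta$. With a fast start and $T_0$ large enough, the law (3.1)–(3.3) ultimately satisfies, for every admissible pair,*
$$y=\hat x+v,\qquad\|(\hat x-x)^{(j)}\|\lesssim L^jm(v)\quad(0\le j\le k).\tag{4.3}$$
*If $m(v)\le\delta^\gamma$ for a fixed $\gamma>1/2$, the same holds with a gentle start. In that case also $\|(\hat x-x)^{(j)}\|\lesssim L^j\sqrt\delta$ for all $t\ge T_0$.*

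We turn to lower bounds. Say that a signal $v$ *has ghosts of size $\eta$* if there are a time $T'$ and a function $w$, vanishing at $\pm\infty$, with the following property. For arbitrarily large $T$ there is a real $\Omega$-band-limited $e$ such that
$$\begin{gathered}\|e\|_\infty\lesssim1,\qquad\|e(t)\|\le w(t-T),\qquad\|e(T)\|\gtrsim\eta,\\ \|e\|\lesssim\sqrt\delta\ \text{ and }\ |v^\top e|\lesssim\delta\ \text{ on }[T',T].\end{gathered}\tag{4.4}$$
Both $T'$ and $w$ may depend on $v$ and $\delta$. Necessarily $\eta\lesssim\sqrt\delta$.

**Theorem 4.2.** *(i) Suppose that, under a given law and for every admissible pair, $y-x$ has ghosts of size $\eta$ and ultimately has norm at least $d/2$. Then some admissible pair has $\limsup\|\hat x-x\|\gtrsim\eta$.*

*(ii) If $y^*$ has ghosts of size $\eta$, then $\mathcal E\gtrsim\eta$.*

*Proof.* See Appendix B. ∎

Smooth motion always has ghosts, by the following construction.

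**Lemma 4.4.** *Fix $N>0$. Let $1\le q\le\sqrt L$ be an integer, put $s_0=4q^2/(\Omega L)$, and assume $Ns_0\le1$. Suppose that for some $T'$ and arbitrarily large $T$ there is a real vector polynomial $P$ with $\|P(0)\|=1$ and*
$$\|P(s)\|\lesssim\max(1,N|s|)^q\ \ (s\in\mathbb R),\qquad|v(T+s)^\top P(s)|\lesssim(N|s|)^q\ \ (T'-T\le s\le0).$$
*Then $v$ has ghosts of size $\eta=\delta(Ns_0)^{-q}$.*

*Proof.* Put $\tau=L/(2\Omega)$ and
$$g(s)=\operatorname{sinc}^{2q}\Big(\frac{\Omega}{2q}\sqrt{s^2-2\tau s}\Big),\qquad e(T+s)=\eta\,g(s)P(s).$$
Since $\operatorname{sinc}$ is even, $e$ is entire, and its exponential type is at most $\Omega$. Also $\|e(T)\|=\eta=\delta^{1-o(1)}$.

For $s<0$ we have $s^2-2\tau s\ge2\tau|s|$, so $|g|\le\min(1,s_0/|s|)^q$. Hence $\|e\|\lesssim\eta$ before $T$, and $|v^\top e|\lesssim\eta(Ns_0)^q=\delta$ on $[T',T]$.

For $0\le s\le4\tau$ we have $|g|\le\exp(\Omega\tau)=\delta^{-1/2}$, so $\|e\|\le\delta^{1/2-o(1)}$. For $|s|\ge4\tau$ we have $s^2-2\tau s\ge s^2/2$, so $\|e\|\lesssim\delta(4\tau/|s|)^q$. Thus $e$ is band-limited and satisfies (4.4). ∎

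## V. Near-Linear Accuracy and Persistent Excitation

Ordinary persistent excitation of a bounded, uniformly continuous signal means that no member of its hull is orthogonal to a nonzero constant vector. Under drift, constants must be replaced by band-limited signals.

Call $y^*$ *band-exciting* if $\tilde v^\top u\equiv0$ implies $u\equiv0$ whenever $\tilde v\in\mathcal H(y^*)$ and $u$ is band-limited, of any bandwidth. This condition involves neither $\Omega$ nor $R$.

**Lemma 5.1.** *If $y^*$ is band-exciting, then $m(y^*)\le\delta^{1-o(1)}$.*

*Proof.* Suppose not. Then for some $\gamma\in(0,\frac12)$ and a sequence $\delta\to0$ there are $e,\tilde v$ as in (4.2) with $\|e(0)\|>\delta^{1-2\gamma}$. Let $\alpha=\min(1,(\gamma/C)^2)$, with $C$ from (4.1). That inequality, with its origin at $-\alpha L$, shows that $\|e(t')\|>\delta^{1-\gamma}$ for some $t'\le-\alpha L$.

Put $g(t)=\exp(-8(t-t')^2/(\alpha^2L))$. Let $\|ge\|$ attain its maximum $M\ge\delta^{1-\gamma}$ at $t''$. Since $g\le\delta^2$ when $|t-t'|\ge\alpha L/2$, we have $t''\le-\alpha L/2$. So $u_\delta=(ge)(t''+\cdot)/M$ satisfies
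$$\|u_\delta\|_\infty=\|u_\delta(0)\|=1,\qquad|\tilde v(t''+t)^\top u_\delta(t)|\le\delta^\gamma\quad(t\le\alpha L/2).$$

Removing the frequencies above $8/\alpha$ from the Gaussian $g$ changes it uniformly by $O(\delta^2)$. Hence $u_\delta$ is within $O(\delta)$ of an $(\Omega+8/\alpha)$-band-limited signal. A subsequence therefore converges to a nonzero band-limited signal orthogonal to a member of $\mathcal H(y^*)$. This is a contradiction. ∎

For the converse we need a weight that is large only on prescribed bands. Let $S$ be a finite union of disjoint bands $S_\lambda=[\lambda-\Omega,\lambda+\Omega]$, $\lambda\in\Lambda$. On $\mathbb C\setminus S$ define, with principal logarithms,
$$\ell(z)=\frac1\pi\sum_{\lambda\in\Lambda}\log\frac{z-\lambda-\Omega}{z-\lambda+\Omega},\qquad h=\operatorname{Im}\ell,\qquad G=\exp(-iL\ell).\tag{5.1}$$
In the upper half-plane, $h\in(0,1)$ is the harmonic measure of $S$. Also $h(\bar z)=-h(z)$ and $|G|=\delta^{-h}$. On the real axis we use values from above, so $|G|=1/\delta$ inside $S$ and $|G|=1$ outside.

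**Lemma 5.2.** *If $y^*$ is not band-exciting, it has ghosts of size $\delta^{1-\gamma}$ for some fixed $\gamma>0$.*

*Proof.* Let $\tilde v^\top u\equiv0$ with $u$ real, band-limited and nonzero. After a shift and a scaling, $\|u(0)\|=1$. After multiplication by $\operatorname{sinc}^2t$, we may write $u(t)=\int U(s)\exp(-ist)\,ds$, with $U$ continuous and compactly supported.

Take $\Lambda=\{0\}$ and $\varphi(z)=(z+i)^{-2}$. Choose $\gamma\in(0,\frac12]$ so that $h(s+i)\ge\gamma$ on the support of $U$. For $\zeta=s+i$ with $s$ in that support, put
$$F_\zeta(t)=\frac1{2\pi i\,G(\zeta)\varphi(\zeta)}\int_S\frac{G(\xi)\varphi(\xi)\exp(-i\xi t)}{\xi-\zeta}\,d\xi.$$
Then $|F_\zeta|\lesssim\delta^{\gamma-1}$. For $t\le0$, integrating over $\mathbb R$ instead of $S$ gives $\exp(-i\zeta t)$, by Cauchy's formula. The added part is $O(\delta^\gamma)$.

Now set $e=\delta^{1-\gamma}\operatorname{Re}\int U(s)F_{s+i}\,ds$. This signal is $\Omega$-band-limited, is $O(1)$, and vanishes at $\pm\infty$ by the Riemann–Lebesgue lemma. For $t\le0$,
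$$e(t)=\delta^{1-\gamma}\exp(t)\,u(t)+O(\delta),\qquad\text{so}\qquad|\tilde v^\top e|\lesssim\delta.$$

The monodromy matrix of (2.2) is orthogonal, so $y^*$ is almost periodic. Hence $\|y^*(T+\cdot)-\tilde v\|_\infty\le\delta$ for arbitrarily large $T$. For these $T$ the signals $e(\cdot-T)$ satisfy (4.4). ∎

**Theorem 5.1.** *Let $y^*$ solve (2.2), and let $\Omega,R>0$ be arbitrary. If $y^*$ is band-exciting, then $\mathcal E=\delta^{1-o(1)}$. Otherwise $\mathcal E\gtrsim\delta^{1-\gamma}$ for some $\gamma>0$.*

*Proof.* Combine Lemma 5.1 with Theorem 4.1, and Lemma 5.2 with Theorem 4.2. The bound $\mathcal E\gtrsim\delta$ always holds, since $\delta\operatorname{sinc}(\Omega(t-T))$ times a unit vector is a ghost. ∎

## VI. Choosing $A(t)$

Suppose first that $A$ is constant and generates rotation at rate $\omega>0$. When $n=3$, assume that $y^*(0)$ is neither parallel nor orthogonal to the axis. We then say that $y^*$ runs on a *small circle*. In both dimensions,
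$$y^*(t)=\sum_{\lambda\in\Lambda}c_\lambda\exp(-i\lambda t),\qquad\Lambda=\begin{cases}\{-\omega,\omega\},&n=2,\\\{-\omega,0,\omega\},&n=3,\end{cases}\tag{6.1}$$
where the $c_\lambda$ form a basis of $\mathbb C^n$.

This orbit is orthogonal to the band-limited signal $\dot y^*$, so it loses a power of $\delta$. To identify the power, put $r=\Omega/\omega$. The bands $S_\lambda$ are disjoint when $r<1/(n-1)$, and for such $r$ we define
$$\theta_2(r)=\frac2\pi\arccos r,\qquad\theta_3(r)=\frac1\pi\arccos\Big(3\sqrt3\,r^2\sqrt{1-r^2}-(1-3r^2)^{3/2}\Big).\tag{6.2}$$
Both functions decrease from $1$ to $0$. They equal $1/2$ at $r_2=1/\sqrt2$ and $r_3=1/3$ respectively.

**Lemma 6.1.** *Let $r<1/(n-1)$, and use (5.1) with $\Lambda$ from (6.1). There is a piecewise smooth Jordan curve $\Gamma\subset\mathbb C\setminus S$ that meets $\mathbb R$ in two points and surrounds $S_\omega$ but no other band. On $\Gamma$ the function $h$ has a unique maximum, at a point $\zeta$ of the upper half-plane, and*
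$$h(\zeta)=1-\theta_n(r).$$
*Near $\zeta$ the curve is smooth, $\operatorname{Re}\ell$ is constant along it, and the maximum is nondegenerate.*

*Proof.* See Appendix C. ∎

**Theorem 6.1.** *For uniform rotation in the plane, or on a small circle in space,*
$$\mathcal E(\delta)\asymp\begin{cases}\delta^{\theta_n(r)},&r<r_n,\\\sqrt\delta,&r\ge r_n.\end{cases}\tag{6.3}$$

*Proof.* See Appendix D. ∎

**Remark 6.1.** For example, circling in the plane at twice the drift bandwidth gives an error of order $\delta^{2/3}$. When $r<r_n$, our law uses no probing after its start. When $r\ge r_n$, it keeps a probe with amplitude of order $\sqrt\delta$. A constant $A$ in space is excluded in [1], because the velocity then stays in a plane. Here the start resolves the resulting mirror ambiguity, and the orbit keeps it resolved.

Now let $n=3$ and consider the switched $A(t)$ of [1], with the cosine ramp given there. Each period, of length $T_A$, has two *phases*. The first rotates about the first coordinate axis with nominal rate $\omega_1\ne0$. The second rotates about the third axis with nominal rate $\omega_3\ne0$.

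A phase with nominal rate $\omega_j$ consists of three pieces, of lengths $\rho$, $\pi/|\omega_j|$ and $\rho$. With $s$ the time since the piece began, the angular velocities on these pieces are
$$\tfrac12\omega_j\big(1-\cos(\pi s/\rho)\big),\qquad\omega_j,\qquad\tfrac12\omega_j\big(1+\cos(\pi s/\rho)\big).\tag{6.4}$$
We assume that the ramps are short:
$$0<\rho\max(|\omega_1|,|\omega_3|)<\pi/2.\tag{6.5}$$

**Lemma 6.2.** *Under (6.5), for every solution of (2.2), any two consecutive periods contain a phase in which the axial component of $y^*$ and its distance from the axis both have magnitude $\gtrsim1$.*

*Proof.* By compactness of the sphere of starting values, it is enough to find a phase that runs on a small circle. Each phase turns through $\pi+\rho|\omega_j|$, which is not a multiple of $\pi/2$.

If neither of the first two phases runs on a small circle, then between them $y^*$ lies on a coordinate axis. If this is the first or second axis, the second phase makes the first two coordinates nonzero, and the third phase qualifies. If it is the third axis, the second phase leaves $y^*$ fixed. The third phase then makes the last two coordinates nonzero, and the fourth qualifies. ∎

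**Theorem 6.2.** *For the switched orbit (6.4)–(6.5), with any initial bearing, there are $c_1,c_2>0$ such that*
$$\delta\exp(c_1\sqrt L)\le\mathcal E(\delta)\le\delta\exp(c_2\sqrt L).\tag{6.6}$$

*Proof.* See Appendix E. ∎

**Remark 6.2.** The lower bounds in Theorems 5.1, 6.1 and 6.2 allow unlimited speed and force. The laws giving the upper bounds need almost none beyond that of the ideal path $x+y^*$. With $k=2$, the first two derivatives of $y-x-y^*$ are ultimately $O(L^2\sqrt\delta)$.

## VII. The Best Accuracy With Finite Force

We now let the agent choose its path, which may depend on $\delta$. For $k=2$, the following is an ultimate form of the finite-force constraint of [1], with a standoff requirement added.

**Constraint 7.1.** For every admissible pair, from some time on, $y$ is $k$ times continuously differentiable, $\sum_{j=0}^k\|y^{(j)}\|\le M$, and $\|y-x\|\ge d/2$.

**Theorem 7.1.** *Let $n\in\{2,3\}$ and $k\ge1$.*

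*(i) For each fixed $M$, every law obeying Constraint 7.1 has $\limsup\|\hat x-x\|\gtrsim\delta L^k$ for some admissible pair.*

*(ii) There is an $M_0$, independent of $\delta$, and a law with $\sum_{j=0}^k\|y^{(j)}(t)\|\le M_0$ for all $t\ge0$, such that every admissible pair ultimately satisfies*
$$\big|\|y-x\|-d\big|\le\|\hat x-x\|\lesssim\delta L^k.$$

*Proof.* (i) Put $v=y-x$. Its derivatives up to order $k$ are ultimately $O(1)$. For large $T$, choose a skew-symmetric $J$ of norm one with $\|Jv(T)\|=\|v(T)\|$, and set
$$P(s)=\frac{J}{\|v(T)\|}\sum_{j<k}\frac{v^{(j)}(T)s^j}{j!}.\tag{7.1}$$
Since $v^\top Jv=0$, Taylor's theorem gives $|v(T+s)^\top P(s)|\lesssim|s|^k$ wherever the constraint is in force. Lemma 4.4, with $q=k$ and $N=1$, gives ghosts of size $\delta L^k$. Apply Theorem 4.2(i).

(ii) Take a uniform rotation $y^*$ and put
$$v=d\,\frac{y^*+ap}{\|y^*+ap\|},\qquad a=L^{-k}.$$
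Since $a\nu^k\lesssim1$, the first $k$ derivatives of $v$ are $O(1)$. Every member of $\mathcal H(v)$ has the same form, with $y^*$ and $p$ shifted.

If $|v^\top e|\le\delta$, then $|y^{*\top}e+ap^\top e|\le2\delta$. Lemma 4.2, applied to $e/2$, therefore gives $m(v)\lesssim\delta L^k$. Use Theorem 4.1 with a gentle start. Its last assertion and (3.3) bound the derivatives of $y$ at all times. The distance bound follows from $\|v\|=d$. ∎

Thus, for large fixed $M$, the optimal error has order $\delta L$ under a speed limit and order $\delta L^2$ when force is limited as well. Both are asymptotically smaller than (6.3) and (6.6).

## VIII. Future Work and Concluding Remarks

We have characterized the orbits of the form (2.2) that permit nearly linear accuracy under band-limited drift. We have also evaluated uniform and switched rotation, and found the best order attainable with finite force.

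Our laws establish what is attainable and are not offered as practical designs. They select from an infinite-dimensional class and rely on exact band limitation. We have not bounded the length of their start or excluded close approaches during it. Finite-dimensional and collision-free versions would be useful. It also remains to decide whether $\log(\mathcal E/\delta)/\sqrt L$ has a limit in Theorem 6.2, and to treat randomized laws.

## Appendix

### A. Proof of Theorem 4.1

Write $m=m(v)$ and take $T_0\ge2T_w+1$. If $x'$ is consistent at $t$ and $e=x'-x$, then for a constant $C_0\ge1$,
$$\big|(y-x-\tfrac12e)^\top e\big|=\tfrac12\big|\|y-x\|^2-\|y-x'\|^2\big|\le C_0\delta\quad\text{on }[0,t].\tag{A.1}$$

Up to time $T_0$, this reads $|b+a_0p^\top e|\le C_0\delta$, where $b=-(x+\frac12e)^\top e$ is $2\Omega$-band-limited. Apply Lemma 4.3(ii) to $(e,b)/C_0$, followed by Cauchy's estimate. For $T_w\le t_i\le T_1$ and every $x'$ consistent at $t_i$, we obtain
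$$\|e^{(j)}\|\le L^jQ\delta\quad\text{on }[T_w,t_{i+2}],\qquad j\le k.\tag{A.2}$$
Here $Q\lesssim1$ for a fast start, and $Q\le\exp(C\sqrt L)$ for a gentle start.

Put $Q'=\max(2dQ,C_0+2)$, and let $C_1$ be the constant in Lemma 4.3(i). Under either hypothesis of the theorem, with $c_0$ small, we have $C_1Q'm\le\sqrt\delta$ and $Q\delta\le\sqrt\delta$. We claim that for $t_i\ge T_1$, every $x'$ consistent at $t_i$ satisfies
$$\|e^{(j)}\|\le C_1Q'L^jm\quad\text{on }[t_i,t_{i+2}],\qquad j\le k.\tag{A.3}$$

We argue by induction on $i$. A path consistent at $t_i$ is consistent at all earlier times. So (A.2), the earlier cases of (A.3), and (3.1) give $\|e\|\le\sqrt\delta$ and $\|\hat x-x\|\le\sqrt\delta$ on $[T_1,t_i]$. On that interval $y-x=v+(\hat x-x)$, so (A.1) yields
$$|v^\top e|\le(C_0+2)\delta.$$
On $[T_w,T_1]$, (A.2) yields $|v^\top e|\le2dQ\delta$. Lemma 4.3(i), applied to $e/Q'\in\mathcal B$, now proves (A.3).

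Once $t_i\ge T_1+T_w$, the window lies after $T_1$, and $Q'$ can be replaced by $C_0+2$. Leibniz's rule in (3.1) then gives (4.3). In the same way, (A.2) and (A.3) give the last assertion. ∎

### B. Proof of Theorem 4.2

(i) Multiply the ghosts by a small constant. The identity in (A.1) and the standoff bound let us assume that
$$\|e\|_\infty\le R/2,\qquad\|e(T)\|\ge\eta',\qquad\big|\|y-x-e\|-\|y-x\|\big|\le\delta/2\ \text{ on }[T',T],$$
where $\eta'\asymp\eta$. Suppose that every admissible pair has $\limsup\|\hat x-x\|<\eta'/3$.

We construct pairs $(x^j,\mu^j)$ and times $\tau_j$, starting from $x^0=0$, $\mu^0=0$ and $\tau_0=0$. At each stage $\|x^j\|_\infty<R$, $\sup|\mu^j|<\delta$, $x^j$ vanishes at $+\infty$, and $\mu^j=0$ after $\tau_j$.

Let $y,\hat x$ be produced by the $j$th pair. Choose $T''>\max(T',\tau_j)+1$ so that $\|\hat x-x^j\|<\eta'/3$ and $\|x^j\|\le R/4$ after $T''$. Take a ghost $e$ at a much later time $\tau_{j+1}$, and put $x^{j+1}=x^j+e$. Define
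$$\mu^{j+1}=\mu^j+\|y-x^j\|-\|y-x^{j+1}\|\quad\text{on }[0,\tau_{j+1}],$$
and $\mu^{j+1}=0$ afterwards.

Taking $\tau_{j+1}$ large makes $e$ as small as we wish on $(-\infty,T'']$. We can therefore preserve both strict bounds, and also arrange that $\|e\|\le2^{-j-1}\eta'/3$ there. By Constraint 2.1, pairs $j$ and $j+1$ have the same records on $[0,\tau_{j+1}]$.

The pairs converge locally uniformly to an admissible pair $(x,\mu)$. It produces the same records and estimates as the $j$th pair on $[0,\tau_{j+1}]$. At time $\tau_{j+1}$ the later ghosts total at most $\eta'/3$ in norm. So the error at that time is at least $\eta'-\eta'/3-\eta'/3$. Since $\tau_j\to\infty$, this contradicts the supposition.

(ii) Given a law, put $\hat x=y-y^*$. If its worst-case error is at least $\sqrt\delta$, we are done. Otherwise $\|y-x-y^*\|\le\sqrt\delta$ ultimately, for every pair. The ghosts of $y^*$ are then ghosts of $y-x$, and (i) applies. ∎

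### C. Proof of Lemma 6.1

Rescale so that $\omega=1$ and $\Omega=r$. Then
$$\ell'(z)=\frac{2r}\pi\sum_{\lambda\in\Lambda}\frac1{(z-\lambda)^2-r^2}.\tag{C.1}$$

**Case I: $n=2$.** On the imaginary axis $\operatorname{Re}\ell=0$, and for $s>0$,
$$h(is)=\frac2\pi\arctan\frac{2rs}{s^2+1-r^2}.$$
This has a unique nondegenerate maximum at $s=\sqrt{1-r^2}$, with value $\frac2\pi\arcsin r$. Since $h$ vanishes at infinity, the boundary of a large right half-disc serves as $\Gamma$.

**Case II: $n=3$.** Put $w=z^2-r^2$ and $a=1-4r^2>0$. The equation $\ell'=0$ becomes $3w^2+a=0$. It has four simple roots $\pm\zeta,\pm\bar\zeta$, where $\zeta$ lies in the first quadrant and $\zeta^2=r^2+i\sqrt{a/3}$. These are all the critical points of the degree-three rational function
$$f=\exp(\pi\ell)=\frac{X-Y}{X+Y},\qquad X=z(w-a),\quad Y=r(3w-a).$$

At $\zeta$ we have $X^2-Y^2=-2w^2(w+1)$ and $|\zeta|^4=(1-r^2)(1-3r^2)/3$. With $Z=\frac4{3\sqrt3}\,a\sqrt{1-r^2}$, substitution gives
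$$|X^2-Y^2|=Z,\qquad|X|^2=Z(1-3r^2)^{3/2},\qquad|Y|^2=3\sqrt3\,Zr^2\sqrt{1-r^2}.$$
Since $\cos\pi h=(|X|^2-|Y|^2)/|X^2-Y^2|$, we get $h(\zeta)=1-\theta_3(r)$.

It remains to construct $\Gamma$. The symmetry $f(-\bar z)=1/\overline{f(z)}$ shows that all critical values have argument $\pm\pi h(\zeta)$. Consider the circular arc $|f(\zeta)|\exp(i\pi s)$, with $s$ decreasing from $h(\zeta)$ to $0$. Only its starting point is a critical value. Its two lifts from $\zeta$ therefore form a smooth simple arc $\Gamma^+$. Along this arc $\operatorname{Re}\ell$ is constant, and $h$ has a unique nondegenerate maximum at $\zeta$.

The ends of $\Gamma^+$ are distinct points of $(\mathbb R\cup\{\infty\})\setminus S$ with the same value of $f$. By (C.1), $f$ is injective on each of the three gaps of this set, including the gap through $\infty$. So the ends lie in different gaps.

The reflection of $\Gamma^+$ in the imaginary axis is the corresponding arc through $-\bar\zeta$. The two arcs are disjoint, since lifts through a common regular point coincide and would lead to the same critical point. Hence $\Gamma^+$ avoids the imaginary axis and $\infty$. It therefore joins $(r,1-r)$ to $(1+r,\infty)$. Take $\Gamma$ to be $\Gamma^+$ together with its complex conjugate. ∎

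### D. Proof of Theorem 6.1

For every $r$, take $v=y^*+ap$ with $a=7\sqrt\delta/c_0$. Lemma 4.2, with $b=y^{*\top}e$, gives $m(v)\le c_0\sqrt\delta$. Theorem 4.1 then gives $\mathcal E\lesssim\sqrt\delta$.

Since $\mathcal E$ is nondecreasing in $\Omega$, it remains to treat $r\le r_n$. Write $\theta=\theta_n(r)\ge1/2$. By Theorems 4.1 and 4.2, it suffices to prove that $m(y^*)\lesssim\delta^\theta$ and that $y^*$ has ghosts of size $\delta^\theta$. Lemma 6.1 and Laplace's method give
$$\int_\Gamma|G|\,|dz|\lesssim Z,\qquad Z:=\delta^{\theta-1}L^{-1/2}.\tag{D.1}$$

**The bound on $m(y^*)$.** If $F(\xi)=\int g(t)\exp(i\xi t)\,dt$ with $g$ integrable, write $F[s]=g*s$ and $\|F\|_*=\|g\|_1$. In this convention $\exp(-i\xi t)$ has spectrum $\{\xi\}$. We use two standard facts.

- Carlson's inequality gives $\|F\|_*\lesssim(\|F\|_2\|F'\|_2)^{1/2}$.
- If $F$ equals a constant $c$ on a compact interval containing the spectrum of a bounded continuous $s$, then $F[s]=cs$. This is immediate if the spectrum is interior. In general, contract the spectrum towards the midpoint and use dominated convergence.

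Let $\chi$ be the indicator function of the interior of $\Gamma$, and put
$$\psi(z)=\frac{\prod_\lambda\big((z-\lambda)^2-\Omega^2\big)}{(z+i)^{2n+2}},\qquad W=\frac\psi G,$$
$$I(z)=\frac1{2\pi i}\oint_\Gamma\frac{d\xi}{W(\xi)(\xi-z)},\qquad H=\chi-WI.$$
The jump of $I$ across $\Gamma$ is $1/W$, so the jumps in $H$ cancel. Thus $H$ is analytic in the upper half-plane. It is continuous up to $\mathbb R$, because $\psi$ vanishes at the band edges, and it is $O(|z|^{-3})$ at infinity. By the Paley–Wiener theorem its kernel vanishes for $t<0$.

On the real axis $W'=(\psi'+iL\psi\ell')/G$, and $\psi$ cancels the poles of $\ell'$. Hence $|W|+L^{-1}|W'|$ is $O((1+\xi^2)^{-1})$ off $S$ and $O(\delta)$ on $S$.

By (D.1), $|I|+|I'|\lesssim Z$ at real points a fixed distance from $\Gamma$. Near a crossing of $\Gamma$ with $\mathbb R$, first move that crossing a small fixed distance. This leaves $H$ unchanged, by Cauchy's theorem. It also preserves (D.1), because $h$ is near zero there.

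Let $F_\lambda$ equal $-WI$ on $S_\lambda$ and zero elsewhere. This function is Lipschitz, and Carlson's inequality gives
$$\|H\|_*\lesssim Z\sqrt L=\delta^{\theta-1},\qquad\|F_\lambda\|_*\lesssim\delta^\theta.\tag{D.2}$$

Now let $e,\tilde v$ be as in (4.2). The signal $\tilde v$ has the form (6.1), with each $c_\lambda$ multiplied by a number of modulus one. So $s=\tilde v^\top e$ is the sum of the signals $s_\lambda=\exp(-i\lambda t)c_\lambda^\top e$. Each is $O(1)$ and has spectrum in $S_\lambda$. Since $H-F_\lambda=\chi$ on $S_\lambda$,
$$H[s]=s_\omega+\sum_\lambda F_\lambda[s_\lambda].$$
Causality, the bound $|s|\le\delta$ on $(-\infty,0]$, and (D.2) give $|s_\omega(0)|\lesssim\delta^\theta$. The same bound follows for $s_{-\omega}=\overline{s_\omega}$ and, when $n=3$, for $s_0=s-s_\omega-s_{-\omega}$. As the $c_\lambda$ form a basis, $\|e(0)\|\lesssim\delta^\theta$.

**The ghosts.** The function $\ell''$ is rational, real on $\mathbb R$, and of exact order $|z|^{-3}$ at infinity. Let $\Pi$ be the monic polynomial whose zeros are the real zeros of $\ell''$, with multiplicity. Put $\varphi=\Pi/(z+i)^{\deg\Pi+3}$. Then $\varphi(\zeta)\ne0$, and $|\varphi|\lesssim\min(1,|\ell''|)$ on $\mathbb R$.

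If $U$ is a band or a component of $\mathbb R\setminus S$, we claim that, uniformly in $t$,
$$\Big|\int_U\varphi(\xi)\exp\big(-iL\operatorname{Re}\ell(\xi)-i\xi t\big)\,d\xi\Big|\lesssim L^{-1/2}.\tag{D.3}$$
Van der Corput's lemma [17] says that $|\int\exp(i\Phi)|\le8c^{-1/2}$ over any bounded interval on which $\Phi$ is real and smooth with $|\Phi''|\ge c$.

Let $g$ be the positive or negative part of $\operatorname{Re}\varphi$ or $\operatorname{Im}\varphi$, and write $g=\int_0^C\mathbf 1_{\{g>s\}}\,ds$. By rationality, $U\cap\{g>s\}$ consists of a bounded number of bounded intervals. On each of them $|\ell''|\gtrsim s$, so each contributes $O((Ls)^{-1/2})$. Integration in $s$ proves (D.3).

Define
$$e_\lambda(t)=\delta\sqrt L\int_{S_\lambda}G(\xi)\varphi(\xi)\exp(-i\xi t)\,d\xi.$$
These signals vanish at $\pm\infty$, and they are $O(1)$ by (D.3). For $t\le0$ the corresponding integral over $\mathbb R$ is zero, by Cauchy's theorem. Applying (D.3) off $S$ gives
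$$\Big|\sum_\lambda e_\lambda(t)\Big|\lesssim\delta\qquad(t\le0).\tag{D.4}$$

For $t\le0$, deform $S_\omega$ into the upper half of $\Gamma$ and two real segments outside $S$. The segments contribute $O(\delta\sqrt L)=o(\delta^\theta)$ to $e_\omega$. So (D.1) gives $|e_\omega(t)|\lesssim\delta^\theta$. Near $\zeta$ the argument of $G$ is constant along $\Gamma$, and $\varphi(\zeta)\ne0$. Laplace's method therefore gives $|e_\omega(0)|\asymp\delta^\theta$. The reflected contour bounds $e_{-\omega}$ in the same way, and when $n=3$, (D.4) then bounds $e_0$.

Let $c^\lambda$ be the basis dual to $c_\lambda$ under the bilinear pairing, and put
$$V(t)=\sum_\lambda c^\lambda\exp(i\lambda t)e_\lambda(t).$$
Then $V$ is $\Omega$-band-limited and $y^{*\top}V=\sum_\lambda e_\lambda$. Also $\|V(0)\|\gtrsim\delta^\theta$, and $\|V\|\lesssim\delta^\theta\le\sqrt\delta$ for $t\le0$. Since $y^*$ is real, one of $\operatorname{Re}V$ and $\operatorname{Im}V$, shifted by multiples of $2\pi/\omega$, satisfies (4.4) with $\eta=\delta^\theta$. ∎

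### E. Proof of Theorem 6.2

**Lower bound.** Let $T$ be the end of any piece of constant rate $\omega_1$, and put $N=|\omega_1|$. Form $P$ as in (7.1), with $v=y^*$, left derivatives, and $q$ in place of $k$. These derivatives satisfy $\|y^{*(j)}(T)\|\le dN^j$, so $\|P(s)\|\lesssim\max(1,N|s|)^q$, uniformly in $q$.

For $-1/N\le s\le0$ the time $T+s$ lies in the same piece, and Taylor's theorem gives $|y^*(T+s)^\top P(s)|\lesssim(N|s|)^q$. For $s<-1/N$ this estimate follows from the bound on $P$.

Take $q=\lfloor c\sqrt L\rfloor$, with $c\le1$ so small that $Ns_0\le1/2$. Lemma 4.4 gives ghosts of size at least $2^q\delta$. Theorem 4.2(ii) completes the lower bound.

**Upper bound.** Every member of $\mathcal H(y^*)$ is a time shift of a solution of (2.2). Let $e,\tilde v$ be as in (4.2), and put $m=\sup_{t\le0}\|e(t)\|$. We may assume $m\ge\delta$.

Fix $t'\le0$. The interval $[t'-3T_A,t']$ contains a phase as in Lemma 6.2. Shift time so that this phase starts at $0$, which puts $t'$ in $[0,3T_A]$. By (4.1), applied at $t'$,
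$$\|e(z)\|\le M:=m\exp(C\sqrt L)\qquad(|z|\le5T_A).$$

On the three pieces of the phase, the angle turned since time $0$ agrees with three entire functions $\phi_1,\phi_2,\phi_3$, obtained by integrating (6.4). So $\tilde v$ agrees on these pieces with entire vector functions $u_1,u_2,u_3$, which are $O(1)$ on $|z|\le5T_A$. If the circle has axial height $\xi_0$ and radius $\xi_1$, then
$$\det[u_1\ u_2\ u_3]=\pm4\xi_0\xi_1^2\,\Delta,\qquad\Delta=\prod_{i<j}\sin\frac{\phi_j-\phi_i}2.$$

The function $\Delta$ is not identically zero. Indeed, $\phi_2-\phi_1$ and $\phi_3-\phi_2$ are unbounded on $\mathbb R$, while $\phi_3-\phi_1$ is periodic with mean $\pm\pi/2$. Only two functions $\Delta$ occur, one for each axis. We can therefore fix a circle $|z|=r_0\in(3T_A,4T_A)$ on which neither vanishes. By Lemma 6.2, the determinant has modulus $\gtrsim1$ on this circle.

Each entire function $u_i^\top e$ has modulus at most $\delta$ on its own piece, and is $O(M)$ on $|z|\le5T_A$. Apply the two-constants theorem in that disc, slit along the piece. For a fixed $a\in(0,1)$, it gives $|u_i^\top e|\lesssim\delta^aM^{1-a}$ on $|z|=r_0$.

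Cramer's rule gives the same bound for $\|e\|$ on this circle, and the maximum principle extends it to $t'$. Taking the supremum over $t'$, we obtain
$$m\lesssim\delta^a\big(m\exp(C\sqrt L)\big)^{1-a}.$$
Hence $m(y^*)\le\delta\exp(C'\sqrt L)$. Theorem 4.1 with $v=y^*$ completes the proof. ∎
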